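# Online Learning with Temporally Dependent Feedback Graphs: A Complete Classification with Application to PUE Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary user emulation (PUE) attacker cannot see the reward on the channel it attacks. It is known to achieve $\tilde O(\sqrt T)$ regret by drawing a fresh random feedback graph in each of $T$ slots. We study random graphs that are dependent over time, as happens when receivers retune slowly or schedules come from a short seed. For every distribution on directed graphs and every correlation time $\tau$, we determine the worst-case minimax regret as a function of $T$ and $\tau$, up to logarithmic factors. Exactly ten rates occur, and two combinatorial indices decide among them. In particular, if each two channels can sometimes be compared within one graph, the regret is $\tilde O(\sqrt T+\tau)$, even when total rewards cannot be estimated to better than $\sqrt{\tau T}$. We give an efficient algorithm with this guarantee for graphs held over independent blocks. As a consequence, a second receiver changes the order of the attacker's regret and halves the number of random bits its schedule needs.

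## I. Introduction

In a cognitive radio network, a PUE attacker imitates a licensed user so that secondary users abandon an idle channel. The attack destroys its own feedback: the channel stays silent whether or not anyone wanted it. The attacker must therefore learn by listening to other channels.

Dabaghchian, Alipour-Fanid, Zeng, Wang and Auer [1] modeled this problem with feedback graphs. A fixed graph with too few edges forces regret of order $T^{2/3}$. Their algorithm PROLA draws a new sparse graph in each slot and obtains $\tilde O(\sqrt T)$. They credited the improvement to randomization, and noted that they had found only one case in which partial observation permits this rate.

We ask which kinds of randomization work. Existing analyses of random feedback graphs need fresh randomness in each slot, so that estimation errors form a martingale. This fails when a receiver dwells on a channel, when observations are lost in bursts, or when a hopping pattern is pseudorandom.

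Suppose that each graph is held for $\tau$ slots. Treating a block as one round gives regret $\sqrt{\tau T}$. This looks unavoidable, since a channel that is hidden during a constant fraction of the blocks has a total reward that cannot be estimated more accurately.

It can often be avoided. The estimated *difference* between two channels is poor only if that difference has persistent trends. An attacker who sometimes sees both channels together can follow those trends, and the profit pays for the estimation error. If the two channels are never seen together, a drift common to both confuses the attacker and offers no profit.

Our main contributions are the following.

- We classify all distributions on feedback graphs by their worst-case minimax regret at correlation time $\tau$ (Theorems 1 and 2). The three known classes of fixed graphs [3] become ten.
- The upper bounds assume only a covariance bound. They need no Markov, mixing or martingale property, and the attacker need not see the graphs.
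- We give an efficient algorithm with regret $\tilde O(\sqrt T+\tau)$ for graphs held over independent blocks (Theorem 3).

These results lead to three findings about the attacker.

- Pairwise independence gives the same regret order as full independence.
- With dwell time $\tau$, one receiver gives regret $\tilde\Theta(\sqrt{\tau T})$ and two give $\tilde\Theta(\sqrt T+\tau)$. With independent graphs, extra observations change only a constant [1].
- For $\tilde O(\sqrt T)$ regret, a listening schedule needs $(1+o(1))\log_2T$ random bits with one receiver and $(\frac12+o(1))\log_2T$ with two. These amounts also suffice.

Section II reviews earlier work and Section III gives the model. Section IV contains the strategies and their analysis. Section V compares observation schemes, and Section VI concludes. Lower bounds are proved in the Appendix.

## II. Related Work

### A. Feedback Graphs

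Mannor and Shamir [2] introduced feedback graphs. Alon et al. [3] proved that a fixed graph has regret $\tilde\Theta(\sqrt T)$, $\tilde\Theta(T^{2/3})$ or $\Theta(T)$. Later work refined the dependence on the graph [5], [6] and added costs for switching actions [7]. Our attacker switches its attacks freely, and only the graph is persistent.

Independent random graphs appear in [1], [8]. The closest work is that of Esposito et al. [4], who allow a different probability for each edge. They track graph parameters more finely than we do and need not know the edge probabilities. However, they assume independence across rounds.

Adversarial hidden graphs are studied in [9]. The temporal feedback graphs of [10] are a different object, whose vertices are rounds.

### B. Dependent Sampling

In stochastic optimization with ergodic data, the mixing time multiplies the horizon under the square root [11]. Buyukkalayci et al. [12] obtain an additive mixing term for linear bandits with Markov contexts. There the reward model is fixed, whereas our rewards are arbitrary.

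Chen, Valiant and Valiant [13] estimate the mean of worst-case data under a known dependent sampling law. Bubeck et al. [14] shorten the shared random string of two bandit players by a probabilistic argument.

### C. Techniques

Bounding adversarial regret through minimax duality and posterior sampling follows [15]–[17]. We also use Dudley's chaining, Maurey's sampling method and an inequality from [18]. Estimating pairwise differences goes back to partial monitoring [19]. Hiding a gap under an offset common to two actions is an idea of [20]. The new step is to pay for dependent sampling errors with the gain of greedy play.

## III. System Model and Problem Formulation

### A. Primary and Secondary Users

There are $K\ge2$ channels and $T\ge3$ slots. The reward $x_t(k)\in\{0,1\}$ indicates that a secondary user would use channel $k$ in slot $t$. The array $x$ is arbitrary and fixed in advance. Rewards in $[0,1]$ reduce to this case by random rounding.

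### B. Attacker

A *graph process* is a random sequence $G=(G_1,\dots,G_T)$ of directed graphs on the channels, independent of $x$. In slot $t$ the attacker chooses $I_t$ and earns $x_t(I_t)$. It observes $(k,x_t(k))$ for each edge $I_t\to k$ of $G_t$. PUE graphs have no self-loops, but our results allow them. The attacker knows the law of $G$ and has private coins.

Every $G_t$ has the same marginal law $\mathcal P$. For an integer $1\le\tau\le T$, the process has *correlation time at most $\tau$* if

$$\operatorname{Var}\Big(\sum_t s_t\,\phi(G_t)\Big)\le\tau\operatorname{Var}(\phi(G_1))\sum_t s_t^2\tag{1}$$

for all real functions $\phi$ and real numbers $s_t$. Three examples are:

- Pairwise independent graphs, with $\tau=1$.
- Graphs driven by a stationary reversible Markov chain with absolute spectral gap at least $2/\tau$.
- The *held process*, which draws an independent graph from $\mathcal P$ for each block of $\tau$ consecutive slots. Pairwise independence of the blocks already gives (1).

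### C. Problem Formulation

The minimax regret of a graph process is

$$R^*=\min_{\text{attacker}}\ \max_x\Big\{\max_k\sum_tx_t(k)-\mathbb E\sum_tx_t(I_t)\Big\}.$$

Fix a pair $\{i,j\}$ of distinct channels. A member of the pair is *visible* in a graph if it has an in-neighbor. It is *locally visible* if it has an in-neighbor in $\{i,j\}$.

The *local index* $a$ of $\mathcal P$ is the largest $n$ for which every pair meets the condition in row $n$ of Table I, reading "seen" as "locally visible". The *global index* $b\ge a$ is defined in the same way with "visible".

**Table I. Indices and rates**

| $n$ | Condition on the two channels | $\alpha_n$ | $\beta_n$ |
|---|---|---|---|
| 3 | Both are seen with probability one | $\sqrt T$ | $0$ |
| 2 | Both are seen in the same graph with positive probability | $\sqrt T+(\tau T)^{1/3}$ | $\tau$ |
| 1 | Each is seen with positive probability | $\min\{\sqrt{\tau T},T^{2/3}\}$ | $\sqrt{\tau T}$ |
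| 0 | None | $T^{2/3}$ | $T$ |

We will show that the worst-case regret is $\tilde\Theta(\alpha_a+\beta_b)$. The symbols $\lesssim$ and $\tilde O$ hide an absolute power of $\ln T$ and a factor depending only on $K$ and $\mathcal P$. They are uniform in $\tau$ and in the process.

## IV. Online Learning-Based Attacking Strategy

### A. Attacking Strategy 1: GOSLA Learning Algorithm

**Theorem 1.** *Every graph process with marginal $\mathcal P$ and correlation time at most $\tau$ satisfies*

$$R^*\lesssim\alpha_a+\beta_b.$$

There are finitely many reward arrays and deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret uniformly over all priors on $x$. Fix a prior, and let $J=J(x)$ be a best channel.

---

**Algorithm 1: GOSLA, Greedy Or Sample Learning Algorithm**

**Parameter:** $\gamma\in[1/(4\sqrt T),\,1/4]$.

**For each** $t=1,\dots,T$:

1. Condition the prior on the rewards observed so far. Let $q_t(k)$ be the posterior probability that $J=k$, and let $\mu_t(k)$ be the posterior mean of $x_t(k)$.
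2. With probability $1/2$, attack a maximizer of $\mu_t$. With probability $1/2-\gamma$, draw $I_t\sim q_t$. With probability $\gamma$, draw $I_t$ uniformly.

---

Let $\mathcal F_t$ be generated by all of $G$ and by the coins and observations of the first $t$ slots. Since $G$ and the coins are independent of $x$, the vectors $q_t$ and $\mu_t$ are also the posterior quantities given $\mathcal F_{t-1}$. In particular, $q_t$ is a martingale.

The *greedy gain* is

$$S=\mathbb E\sum_t\Big(\max_k\mu_t(k)-\langle q_t,\mu_t\rangle\Big)\ge0.$$

For a pair $\{i,j\}$, put

$$d_t=x_t(j)-x_t(i),\qquad c_t=\mathbf 1\{J=j\}\,q_t(i)-\mathbf 1\{J=i\}\,q_t(j),\qquad R_{ij}=\mathbb E\sum_tc_td_t.$$

Then $\mathbb E[c_t\mid\mathcal F_{t-1}]=0$. The sum of $R_{ij}$ over pairs equals $\mathbb E\sum_t(x_t(J)-\langle q_t,x_t\rangle)$, so

$$\text{Bayesian regret}\le\gamma T+\sum_{\{i,j\}}R_{ij}-S/2.\tag{2}$$

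We will bound each $R_{ij}$ by $S/K^2$ plus the desired rate. This takes three lemmas. The first lets us replace rewards by their predictions, even when the coefficients depend on the future.

Call a deterministic subset of $\mathbb R^T$ *thin* if its members are bounded by $\tilde O(1)$ and, for every $\delta\in(0,1]$, it has a sup-norm $\delta$-net of size $\exp(\tilde O(\delta^{-2}))$. For $\delta=O(1/T)$ the net condition follows from boundedness.

Thinness is preserved by sums of $\tilde O(1)$ terms, by coordinatewise products, and by coordinatewise $\tilde O(1)$-Lipschitz maps of two thin sets. Bounded sequences that are monotone on each of $\tilde O(1)$ intervals form a thin set, as rounding to multiples of $\delta$ shows. A random sequence is called thin if it takes values in a thin set.

**Lemma 1.** *Fix a channel $k$, a filtration $(\mathcal G_t)$, and indicators $O_t$ such that $O_t$ and $O_tx_t(k)$ are $\mathcal G_t$-measurable. Suppose that $o_t=\mathbb E[O_t\mid\mathcal G_{t-1},x]$ is predictable and is either $0$ or at least $\gamma/K^2$.*

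*Let $\mathcal Z$ be a fixed set of $\exp(\tilde O(1))$ predictable sequences, bounded by $\tilde O(1)$ and vanishing where $o_t=0$. For any random choice of $z\in\mathcal Z$ and any thin random sequence $f$,*

$$\Big|\mathbb E\sum_tf_tz_t\big(x_t(k)-\mathbb E[x_t(k)\mid\mathcal G_{t-1}]\big)\Big|\lesssim\sqrt T+\Big(\mathbb E\sum_t\frac{z_t^2}{o_t}\Big)^{1/2}.$$

*The choices of $z$ and $f$ may depend on the entire outcome.*

*Proof.* Omit the slots with $o_t=0$. Let $\xi_t$ be the centered reward, and write

$$\xi_t=\xi_tO_t/o_t+\xi_t(1-O_t/o_t).$$

The first term is a martingale difference for $(\mathcal G_t)$, and the second is one for $(\mathcal G_t\vee\sigma(x))$. Let $n_t$ be either term. Its square plus its conditional variance is at most $v_t=O_t/o_t^2+1/o_t$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$, gives

$$\mathbb E\exp\Big(\sum_tA_tn_t-\tfrac12\sum_tA_t^2v_t\Big)\le1$$

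for predictable $A$. Suppose now that $A$ is chosen arbitrarily among $N$ predictable sequences. Apply this bound to a scalar multiple of each, sum, use Jensen's inequality and optimize the scalar. The result is

$$\Big|\mathbb E\sum_tA_tn_t\Big|\le\Big(2\ln N\cdot\mathbb E\sum_tA_t^2v_t\Big)^{1/2}.\tag{3}$$

Let $f^\ell$ be a nearest point to $f$ in a $2^{-\ell}$-net, for $0\le\ell\le\lceil\log_2T\rceil$, and let $f^{-1}=0$. The sequence $(f^\ell-f^{\ell-1})z$ is one of $\exp(\tilde O(4^\ell))$ predictable sequences, and it is bounded by $\tilde O(2^{-\ell})|z|$. Apply (3) for each $\ell$. The final approximation error contributes $\tilde O(1)$. Hence the quantity in the lemma is $\lesssim1+(\mathbb E\sum_tz_t^2v_t)^{1/2}$.

Finally, $z_t^2/o_t^2\le M$ for a deterministic $M=\tilde O(T)$. Since $e^y\le1+2y$ on $[0,1]$, each fixed member of $\mathcal Z$ satisfies

$$\mathbb E\exp\Big(\sum_t\frac{z_t^2(O_t-2o_t)}{Mo_t^2}\Big)\le1.$$

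Summing over $\mathcal Z$ and using Jensen's inequality gives $\mathbb E\sum_tz_t^2v_t\le3\,\mathbb E\sum_tz_t^2/o_t+M\ln|\mathcal Z|$ for the random choice of $z$. ∎

We will use Lemma 1 with coefficients that contain a random nonincreasing sequence in $[1/T,2]$. Round that sequence up to powers of two. There are $\exp(\tilde O(1))$ possible roundings, so the rounding can be included in $z$. The remaining ratio is piecewise monotone and can be included in $f$.

The second lemma concerns the posterior path. Call a positive sequence *regular* if, for every integer $\ell\ge0$, the slots split into at most $50\cdot4^\ell\ln T$ intervals, on each of which its logarithm stays within $2^{-\ell}$ of its first value.

Fix a pair, and put

$$\theta=\mathbf 1\{J=j\}-\mathbf 1\{J=i\},\qquad\nu_t=\min\{q_t(i),q_t(j)\}+1/T,\qquad L=3+2\ln(2T).$$

**Lemma 2.** *There is a random regular sequence $u$ with values in $[1/T,2]$ such that, with $U_t=\max_{s\ge t}u_s$,*

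$$\mathbb E\sum_t|c_t-\theta u_t|=O(1),\qquad\mathbb E[U_t\mid\mathcal F_{t-1}]\le L\nu_t.$$

*Proof.* Let $\bar q_t(k)=q_t(k)+1/T$, a positive martingale. Fix $k$ and $\delta=2^{-\ell}$. Start a new interval whenever $\ln\bar q_t(k)$ has moved by more than $\delta$ since the last start. Let $n$ count these events.

The ratios $\varrho$ of the values at successive starts, stopped at $T$, have conditional mean one. So the product of the factors $(1+\varrho)/2=\sqrt\varrho\cosh(\frac12\ln\varrho)$ has mean one. Since $\bar q_1(k)/\bar q_T(k)\le2T$, this gives

$$\mathbb E\cosh(\delta/2)^n\le\sqrt{2T}.$$

We have $\ln\cosh(\delta/2)\ge\delta^2/9$, and scales with $4^\ell\ge T$ impose no condition. By Markov's inequality and a union bound, $\bar q(k)$ is regular with probability at least $1-1/T$.

Set $u=\bar q(i)$ if $J=j$, and $u=\bar q(j)$ if $J=i$, provided that sequence is regular. In all other cases set $u\equiv1/T$. The first claim follows.

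The maximal inequality gives $\Pr(\max_{s\ge t}\bar q_s(i)\ge y\mid\mathcal F_{t-1})\le\bar q_t(i)/y$. Integrating over $y\le2$, we obtain

$$\mathbb E\Big[\mathbf 1\{J=j\}\max_{s\ge t}\bar q_s(i)\,\Big|\,\mathcal F_{t-1}\Big]\le\min\{2q_t(j),\,(1+\ln(2T))\bar q_t(i)\}\le(1+\ln(2T))\nu_t.$$

Adding the symmetric bound and $1/T$ proves the second claim. ∎

The product $\min\{q_t(i),q_t(j)\}\,|\mu_t(j)-\mu_t(i)|$ is at most the greedy gain in slot $t$. Therefore

$$\mathbb E\sum_tU_t\,|\mu_t(j)-\mu_t(i)|\le L(S+1).\tag{4}$$

The third lemma is the only place where (1) is used. Let $\mathcal E$ be a set of graphs with $\rho=\mathcal P(\mathcal E)>0$, and put

$$w_t=\mathbf 1\{G_t\in\mathcal E\}/\rho,\qquad e_t=w_t-1.$$

Let $X$ be a finitely valued random variable that determines $x$ and is independent of $G$. Define

$$B_t=\mathbb E[U_t\mid X],\qquad f_t=\frac{\mathbb E[e_tu_t\mid X]}{B_t},\qquad\tilde f_t=\frac{\mathbb E[e_tU_t\mid X]}{B_t}.$$

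**Lemma 3.** *For every value of $X$, we have $\sum_tB_t(f_t^2+\tilde f_t^2)\lesssim\tau$. Moreover, $f$ and $\tilde f$ are thin.*

*Proof.* Fix the value of $X$. The sequence $B$ is nonincreasing in $[1/T,2]$. Split the slots into $O(\ln T)$ intervals $H=[t_0,t_1]$ on which $B_t\ge B_{t_0}/2$. Fix $H$, let $z$ be $u$ or $U$, and put $\phi_t=\mathbf 1\{t\in H\}z_t/U_{t_0}\in[0,1]$.

On each interval of the regularity partition at scale $\ell$, both $\ln u$ and $\ln U$ oscillate by at most $2\cdot2^{-\ell}$. So $\phi$ is within $3\cdot2^{-\ell}$ of a step function with $\tilde O(4^\ell)$ pieces and values in $2^{-\ell}\mathbb Z$. Successive differences give

$$\phi=\sum_{\ell\ge0}2^{-\ell}s^\ell,$$

where $s^\ell$ is integer valued, is bounded by $9$, and has $\tilde O(\min\{4^\ell,T\})$ pieces.

Let $Q$ be the conditional law given $X$, reweighted by $U_{t_0}/B_{t_0}$. Put $g_t^\ell=\mathbb E_Q[e_ts_t^\ell]$. For $t\in H$,

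$$\frac{\mathbb E[e_tz_t\mid X]}{B_t}=\frac{B_{t_0}}{B_t}\sum_\ell2^{-\ell}g_t^\ell.\tag{5}$$

*The sum of squares.* Given a random variable $Z$, let $y_t=\mathbb E[e_tZ\mid X]$. Then $\sum_ty_t^2=\mathbb E[Z\sum_ty_te_t\mid X]$. Since $G$ is independent of $X$, Cauchy–Schwarz and (1) give

$$\sum_t\mathbb E[e_tZ\mid X]^2\le(\tau/\rho)\,\mathbb E[Z^2\mid X].\tag{6}$$

Split each piece of $s^\ell$ into $O(\ln T)$ dyadic intervals. This gives $s^\ell=\sum_Is_I\mathbf 1_I$, summed over all dyadic intervals, with $\sum_Is_I^2\lesssim\min\{4^\ell,T\}$. Each slot lies in $O(\ln T)$ dyadic intervals. Apply Cauchy–Schwarz over these, and then (6) with $Z=s_IU_{t_0}/B_{t_0}$. Since $U_{t_0}^2\le2U_{t_0}$,

$$\|g^\ell\|_2^2\lesssim\tau\min\{4^\ell,T\}/B_{t_0}.$$

Thus $\|\sum_\ell2^{-\ell}g^\ell\|_2^2\lesssim\tau/B_{t_0}$. Substituting in (5) and summing over $H$ proves the first claim.

*Thinness.* The factor $B_{t_0}/B_t$ in (5) is bounded and monotone on $H$. The terms with $\ell>\log_2T$ total $O(1/T)$. It therefore suffices to show that the possible values of $2^{-\ell}g^\ell$ form a thin set, uniformly in $\ell$.

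If $\delta\ge9\cdot2^{-\ell}/\rho$, the zero sequence is a $\delta$-net. Otherwise, draw $n=\tilde O(4^{-\ell}\delta^{-2})$ independent copies of $(G,s^\ell)$ from $Q$. By Hoeffding's inequality, with probability at least $1/2$ the average of the sequences $(2^{-\ell}e_ts^\ell_t)_t$ is within $\delta/2$ of $2^{-\ell}g^\ell$ in sup norm.

Let $\Sigma$ be the set of all step functions of the kind allowed for $s^\ell$, so that $\ln|\Sigma|\lesssim4^\ell$. Let $\pi$ be the product of the law of $G$ and the uniform law on $\Sigma$. This measure does not depend on $X$ or $H$. Since $U_{t_0}/B_{t_0}\le2T$, the $Q$-law of $(G,s^\ell)$ is at most $2T|\Sigma|\,\pi$.

Hence under $\pi^{\otimes n}$ the average falls within $\delta/2$ of any given possible value of $2^{-\ell}g^\ell$ with probability at least $\frac12(2T|\Sigma|)^{-n}$. Values at mutual distance greater than $\delta$ give disjoint events. There are thus at most $2(2T|\Sigma|)^n=\exp(\tilde O(\delta^{-2}))$ of them, and a maximal such family is a $\delta$-net. ∎

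*Proof of Theorem 1.* We run the argument in two versions.

- In the *local version*, "seen" means locally visible, $n=a$, and $V=\sqrt T$.
- In the *global version*, "seen" means visible, $n=b$, and $V=\sqrt{T/\gamma}$.

We first prove that, in either version, $n\ge1$ implies

$$R_{ij}\le S/K^2+\tilde O(V+\beta_n).\tag{7}$$

Unless stated otherwise, Lemma 1 is used with $(\mathcal F_t)$, and $O_t$ indicates that $k$ is observed. If $k\in\{i,j\}$ is visible, then $o_t\ge\gamma/K$. If it is locally visible, then also $o_t\ge\nu_t/(4K)$.

Suppose that $k$ is seen in every graph of $\mathcal E$. Lemma 2 and the bound $\mathbb E[c_t^2\mid\mathcal F_{t-1}]\le2\nu_t$ then give

$$\mathbb E\sum_tw_t^2(c_t^2+U_t^2)/o_t\lesssim V^2.\tag{8}$$

The sequence $c$ is one of three predictable sequences, and $\mathbb E[w_tc_t\mu_t(k)]=0$. So Lemma 1 gives

$$\Big|\mathbb E\sum_tw_tc_tx_t(k)\Big|\lesssim V.\tag{9}$$

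The same holds with any predictable indicator inserted in the sum.

*Case $n=3$.* Take $w\equiv1$ in (9), for $k=i$ and $k=j$.

*Case $n=1$.* For each $k\in\{i,j\}$, let $\mathcal E$ be the event that $k$ is seen, and take $X=x$. By Lemmas 2 and 3,

$$\Big|\mathbb E\sum_te_tc_tx_t(k)\Big|\le O(1)+\mathbb E\sum_tB_t|f_t|\lesssim\sqrt{\tau T}.$$

Combine this with (9), using $1=w_t-e_t$.

*Case $n=2$.* Let $\mathcal E$ be the event that both channels are seen. Put $\epsilon=\rho/(3LK^2)$, and let $[\,\cdot\,]$ denote clipping to $[-\epsilon,\epsilon]$. Define

$$h_t=\frac{[f_t]}{1+[\tilde f_t]},\qquad r_t=f_t-h_t(1+\tilde f_t).$$

Both sequences are thin, and $|h_t|\le2\epsilon$. Also $r_t=O(1)$, and $r_t=0$ unless $\max\{|f_t|,|\tilde f_t|\}>\epsilon$. By the definitions and Lemma 3,

$$\mathbb E[e_tu_t\mid X]=h_t\,\mathbb E[w_tU_t\mid X]+B_tr_t,\qquad\sum_tB_t|r_t|\lesssim\tau.\tag{10}$$

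This identity moves most of the sampling error, with a small coefficient, onto slots in which both channels are seen.

Let $\psi_t$ be any predictable indicator determined by $X$, and let $\bar\psi_t=1-\psi_t$. Since $X$ determines $\theta$ and $d_t$, Lemma 2 and (10) give

$$\begin{aligned}R_{ij}={}&\mathbb E\sum_t\psi_tc_td_t+\mathbb E\sum_t\bar\psi_tw_tc_td_t\\&-\mathbb E\sum_t\bar\psi_t\theta h_tw_tU_td_t-\mathbb E\sum_t\bar\psi_t\theta B_tr_td_t+O(1).\end{aligned}\tag{11}$$

The second term is $\tilde O(V)$ by (9). For the third, apply Lemma 1 to both channels, with $z$ equal to $\bar\psi\theta w$ times the rounding of $U$. By (8), replacing $d_t$ with $\mu_t(j)-\mu_t(i)$ costs $\tilde O(V)$. By (4), the third term is therefore at most

$$\frac{2\epsilon}{\rho}L(S+1)+\tilde O(V)\le\frac{2S}{3K^2}+\tilde O(V).\tag{12}$$

Now take $X=x$ and $\psi\equiv0$. The first term of (11) vanishes, and the fourth is $\tilde O(\tau)$. This proves (7).

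*A sharper bound when $(a,b)=(2,3)$.* We use the local version of (11) and show that

$$R_{ij}\le S/K^2+\tilde O\big(\sqrt T+\sqrt{\tau/\gamma}\big).\tag{13}$$

Add to the coins of each slot an unused uniform label in $\{i,j\}$. Call slot $t$ a *probe of $k$* if the uniform branch is taken, the label is $k$, and $I_t$ is the smallest in-neighbor of $k$ in $G_t$. Such an in-neighbor exists because $b=3$.

Each kind of probe has probability $\gamma/(2K)$, and the slot types are i.i.d. and independent of $(G,x)$. We may therefore let $X$ consist of $x$ and all slot types. Let $\mathcal H_t$ be generated by the types and the probed rewards up to slot $t$. Then $\mathcal H_t\subseteq\mathcal F_t\cap\sigma(X)$, and Lemma 1 also applies to $(\mathcal H_t)$ with the probe indicators.

Define

$$\kappa_t=\frac{\mathbb E[\theta B_tr_t\mid\mathcal H_{t-1}]}{\mathbb E[B_t\mid\mathcal H_{t-1}]},\qquad\psi_t=\mathbf 1\{|\kappa_t|>\epsilon\}.$$

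Then $\kappa_t=O(1)$, and

$$\mathbb E\sum_t|\kappa_t|U_t=\mathbb E\sum_t|\kappa_t|B_t\le\mathbb E\sum_tB_t|r_t|\lesssim\tau.\tag{14}$$

Write $\approx$ for equality up to $\tilde O(\sqrt T+\sqrt{\tau/\gamma})$. By (14) and Lemma 2, $\mathbb E\sum_t\psi_tc_t^2\lesssim\tau$. Both channels are always visible and $\mathbb E[c_t\mid\mathcal F_{t-1}]=0$. So Lemma 1 shows that the first term of (11) is $\approx0$.

For the fourth term, approximate $f$ and $\tilde f$ by points of fixed $\epsilon/4$-nets. Let $\chi_t$ indicate that one of the two approximations has magnitude at least $\epsilon/2$ in slot $t$. Then $\chi$ takes $\exp(\tilde O(1))$ values and $r=\chi r$. Lemma 3 gives $\sum_t\chi_tB_t\lesssim\tau$. With $\bar d_t=\mathbb E[d_t\mid\mathcal H_{t-1}]$, we obtain

$$\begin{aligned}\mathbb E\sum_t\bar\psi_t\theta B_tr_td_t&\approx\mathbb E\sum_t\bar\psi_t\theta B_tr_t\bar d_t=\mathbb E\sum_t\bar\psi_t\kappa_tU_t\bar d_t\\&\approx\mathbb E\sum_t\bar\psi_t\kappa_tU_td_t\approx\mathbb E\sum_t\bar\psi_t\kappa_tU_t\big(\mu_t(j)-\mu_t(i)\big).\end{aligned}$$

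The first step is Lemma 1 for $(\mathcal H_t)$, with $z$ equal to $\bar\psi\theta\chi$ times the rounding of $B$. The equality follows from the definitions of $\kappa_t$ and $B_t$. The last two steps are Lemma 1 for $(\mathcal H_t)$ and for $(\mathcal F_t)$. In both, $z$ is $\bar\psi\kappa$ times the rounding of $U$, and (14) bounds the variance term.

By (4), the last expression has magnitude at most $\epsilon L(S+1)\le(S+1)/(3K^2)$. Together with (9) and (12), this proves (13).

*Choice of $\gamma$.* There are at most $K^2/2$ pairs, so the term $-S/2$ in (2) absorbs all the terms in $S$. We obtain:

- $R^*\lesssim\sqrt T+\beta_a$ if $a\ge1$, by taking $4\gamma=T^{-1/2}$;
- $R^*\lesssim T^{2/3}+\beta_b$ if $b\ge1$, by taking $4\gamma=T^{-1/3}$;
- $R^*\lesssim\sqrt T+(\tau T)^{1/3}$ if $(a,b)=(2,3)$, by taking $4\gamma=\max\{T^{-1/2},\tau^{1/3}T^{-2/3}\}$.

Also $R^*\le T$. For every $a\le b$, the smallest applicable bound is $\lesssim\alpha_a+\beta_b$. ∎

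The next theorem shows that none of these rates can be improved.

**Theorem 2.** *For every $\mathcal P$ there is $c>0$ such that, for all $T$ and $\tau\le T$, the held process satisfies*

$$R^*\ge c\,(\alpha_a+\beta_b).$$

*This holds even if the attacker is told all of $G$ in advance.*

The proof is in the Appendix.

### B. Attacking Strategy 2: HABLA Learning Algorithm

Theorem 1 obtains its worst-case strategy by duality, so it does not give an efficient algorithm. For the held process with $a\ge2$ we now give one. Here the attacker knows the current graph, as it does when the graph is its own listening rule.

Call a pair *linked* if both members are locally visible. Let $\rho_{ik}$ be the probability that $\{i,k\}$ is linked, and let $\rho=\min\rho_{ik}$. For the current graph, put $w_{ik}=\mathbf 1\{\{i,k\}\text{ is linked}\}/\rho_{ik}$ and $w_{kk}=0$.

---

**Algorithm 2: HABLA, Hold And Bet Learning Algorithm**

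**Parameters:** $\lambda=\ln(2K^2T^3/\rho)$, $\ \eta=\min\Big\{\frac{\rho^2}{32\tau},\,\rho\sqrt{\frac{\ln K}{32K\lambda T}}\Big\}$, $\ \gamma=\min\{\frac12,\,16\eta K\lambda/\rho^2\}$.

**Initialization:** $\omega(k)=1$ for all $k$.

**For each block**, set $q\propto\omega$ and $Y=0$. In each slot of the block:

1. If $\|Y\|_\infty\le\rho/(8\eta)$, set
$$p_t(k)=q(k)\Big[1+2\eta\sum_iq(i)w_{ik}\big(Y(k)-Y(i)\big)\Big].$$
Otherwise set $p_t=q$.
2. Attack $I_t\sim(1-\gamma)p_t+\gamma/K$.
3. If $k$ is observed, set $\hat x_t(k)=x_t(k)/o_t(k)$, where $o_t(k)$ is its observation probability in the current graph. Otherwise set $\hat x_t(k)=0$.
4. Add $y_t(k)=\sum_iq(i)w_{ik}(\hat x_t(k)-\hat x_t(i))$ to $Y(k)$, for every $k$.

At the end of the block, multiply $\omega(k)$ by $e^{\eta Y(k)}$.

---

Step 1 bets on the trend within the block. Its gain cancels the cross terms in $Y(k)^2$, which would otherwise cost a factor $\tau$.

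**Theorem 3.** *For the held process with $a\ge2$, HABLA uses $O(K^2)$ operations per slot. On every reward array its expected regret is at most*

$$\frac{12}{\rho}\sqrt{K\lambda T\ln K}+\frac{32\,\tau\ln K}{\rho^2}+1.$$

*Proof of Theorem 3.* By the choice of $\eta$, it suffices to prove the bound $\ln K/\eta+32\eta K\lambda T/\rho^2+1$. This exceeds $T$ if $\gamma=1/2$, so assume $\gamma=16\eta K\lambda/\rho^2<1/2$. Note that $\gamma\ge1/T$.

By the symmetry of $w$, we have $\langle q,y_t\rangle=0$ and $\sum_kp_t(k)=1$. The test in Step 1 ensures $p_t\ge q/2$.

Each $\hat x_t(k)$ lies in $[0,K/\gamma]$ and has conditional mean at most one. Using $e^y\le1+2y$ on $[0,1]$ and a union bound, we find that with probability at least $1-KTe^{-\lambda}$, every block sum of every $\hat x_t(k)$ is at most

$$2\tau+K\lambda/\gamma\le\rho^2/(8\eta).$$

On this event, $\|Y\|_\infty\le\rho/(8\eta)$ at all times. Symmetry then gives $\langle p_t-q,\hat x_t\rangle=2\eta\sum_kq(k)Y(k)y_t(k)$, where $Y$ is the value before Step 4. Hence, at the end of a block,

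$$\eta\langle q,Y^2\rangle=\sum_{t\in\text{block}}\big(\langle p_t-q,\hat x_t\rangle+\eta\langle q,y_t^2\rangle\big).$$

Since $e^y\le1+y+y^2$ for $y\le1$, the block increases $\ln\sum_k\omega(k)$ by at most $\eta^2\langle q,Y^2\rangle$. Write $q_t$ for the value of $q$ in slot $t$. For every channel $j$,

$$\sum_ty_t(j)\le\frac{\ln K}{\eta}+\sum_t\big(\langle p_t-q_t,\hat x_t\rangle+\eta\langle q_t,y_t^2\rangle\big).\tag{15}$$

Outside the event, (15) fails by at most $2KT^2/\rho$. So it holds in expectation after adding $1$.

The current graph is independent of $q_t$, so $\mathbb E\,y_t(j)=\mathbb E[x_t(j)-\langle q_t,x_t\rangle]$. The vector $p_t-q_t$ is supported on visible channels, so $\mathbb E\langle p_t-q_t,\hat x_t\rangle=\mathbb E\langle p_t-q_t,x_t\rangle$.

Each member of a linked pair $\{i,k\}$ is observed with probability at least $\min\{q_t(i),q_t(k)\}/4$. By Jensen's inequality,

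$$\mathbb E\langle q_t,y_t^2\rangle\le8\,\mathbb E\sum_{i,k}w_{ik}^2\max\{q_t(i),q_t(k)\}\le16K/\rho.$$

Substitute these facts in (15) and add the exploration cost $\gamma T$. ∎

### C. Extension to Multiple Receivers

Suppose that the attacker has $m$ receivers, with $1\le m<K$. They follow a random schedule of $m$-sets $M_1,\dots,M_T$, drawn in advance. An attack on $i$ in slot $t$ reveals the channels in $M_t\setminus\{i\}$.

If every $m$-set has positive probability, then $(a,b)=(1,1)$ for $m=1$ and $(a,b)=(2,2)$ for $m\ge2$. Since $(\tau T)^{1/3}\le\sqrt T+\tau$, Theorems 1 and 2 give the following.

**Corollary 1.** *Suppose that the receivers move to an independent uniform $m$-set every $\tau$ slots. Then $R^*=\tilde\Theta(\sqrt{\tau T})$ for $m=1$, and $R^*=\tilde\Theta(\sqrt T+\tau)$ for $m\ge2$.*

We can also determine how much randomness a schedule needs. The coins used to choose attacks are not counted.

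**Corollary 2.** *Among all laws supported on at most $N$ schedules, the smallest minimax regret is $\tilde\Theta(\sqrt T+T/\sqrt N)$ for $m=1$, and $\tilde\Theta(\sqrt T+T/N)$ for $m\ge2$.*

*Proof of Corollary 2.* Fix a prime $p\ge\binom Km$ and a map $\Gamma$ from $\mathbb F_p$ onto the $m$-sets. If $N<p$, use the bound $R^*\le T$.

Otherwise let $d=\lfloor\log_pN\rfloor$. Use blocks of length $\tau=\lceil T/p^{d-1}\rceil$, indexed by distinct vectors $v\in\mathbb F_p^{d-1}$. Draw $(s_0,s)\in\mathbb F_p^d$ uniformly, and listen to $\Gamma(s_0+\langle s,v\rangle)$ in block $v$. The blocks are pairwise independent and $\tau\le1+p^2T/N$, so Theorem 1 gives the upper bounds. The lower bounds are in the Appendix. ∎

## V. Performance Comparison

Table II evaluates Theorems 1 and 2 on ten observation schemes, for even $K\ge4$. It shows that every class occurs, already among graphs without self-loops.

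**Table II. The ten classes**

| $(a,b)$ | Graph in one slot | Worst-case regret, up to logarithms |
|---|---|---|
| (3,3) | All edges between distinct channels | $\sqrt T$ |
| (2,3) | Uniform perfect matching, in both directions | $\sqrt T+(\tau T)^{1/3}$ |
| (2,2) | One independent uniform out-edge per channel | $\sqrt T+\tau$ |
| (1,3) | Uniform nonzero cyclic shift | $\min\{\sqrt{\tau T},T^{2/3}\}$ |
| (1,2) | That shift, erased with probability $1/2$ | $\min\{\sqrt{\tau T},T^{2/3}\}+\tau$ |
| (1,1) | One receiver on a uniform channel | $\sqrt{\tau T}$ |
| (0,3) | A fixed directed cycle through all channels | $T^{2/3}$ |
| (0,2) | That cycle, erased with probability $1/2$ | $T^{2/3}+\tau$ |
| (0,1) | One uniform edge of that cycle | $T^{2/3}+\sqrt{\tau T}$ |
| (0,0) | No edges | $T$ |

The rows (3,3), (0,3) and (0,0) are the three classes of [3].

The rows (2,3), (2,2) and (1,3) all implement PROLA's rule of observing one uniformly random other channel. With independent slots they give the attacker identically distributed feedback. Once graphs persist, they have three different regret orders. The matching keeps $\tilde O(\sqrt T)$ regret when it is redrawn only $\sqrt T$ times, while the cyclic shift then has regret $\tilde\Theta(T^{2/3})$.

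## VI. Conclusions and Future Work

We determined the price of temporal dependence for every distribution on feedback graphs. It depends on whether two channels are seen always, sometimes together, sometimes separately, or not at all. Local comparisons within one graph make the price additive.

The classification concerns expected regret against rewards fixed in advance, and the worst process with given $\mathcal P$ and $\tau$. We have not optimized the logarithmic factors or the dependence on $K$ and $\mathcal P$. An efficient algorithm for general processes remains open, as does the case of an unknown process law.

## Appendix

### A. Proof of Theorem 2

Fix an attacker who knows $G$, and let $R$ be its worst-case regret. Choose a pair $\{i,j\}$, a set $W$ of slots, an event $E$ determined by $G$, and $\Delta\in(0,1]$. Let $\Phi(y)=\frac12+\frac14\tanh y$.

Let $\zeta_t$ be offsets independent of $G$. They are either all zero, or centered Gaussian with variance at most one. For $\theta\in\{-1,0,1\}$, draw independent Bernoulli rewards given $\zeta$, with means

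$$\Phi(\zeta_t)\ \text{ on }i,\qquad\Phi\big(\zeta_t+\theta\Delta\mathbf 1\{t\in W\}\big)\ \text{ on }j,\qquad0\ \text{ elsewhere}.$$

One fixed channel has the highest mean in every slot. So $R$ bounds the expected sum of the nonnegative gaps in means. In particular, under $\theta=0$ the expected number of attacks outside the pair is at most $4R$.

With zero offsets, put $\hat\zeta_t=0$. With Gaussian offsets, $W$ will contain all slots. In that case put $\hat\zeta_t=\zeta_t+\theta\Delta$ if $j$ is seen in $G_t$, and $\hat\zeta_t=\zeta_t$ otherwise. Here "seen" means locally visible in arguments about $a$, and visible in all other arguments.

Let $P_\theta$ be the joint law, given $E$, of $G$, $\hat\zeta$ and the attacker's history. Suppose that $\mathrm{KL}(P_0\|P_{\pm1})\le D\Delta^2$ for some $D\ge1$ that does not depend on $\Delta$. We claim that

$$R\ge c_0\Pr(E)\,|W|/\sqrt D\tag{16}$$

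for an absolute constant $c_0>0$.

Take $\Delta=(32D)^{-1/2}$. By Pinsker's inequality, both total variation distances are at most $1/8$. Let $N_k$ count the slots of $W$ with $|\hat\zeta_t|\le1$ and $I_t\ne k$. Under $P_0$, the mean of $N_i+N_j$ is at least $|W|/2$. Hence

$$\mathbb E_{P_1}N_j+\mathbb E_{P_{-1}}N_i\ge|W|/4.$$

Each counted slot has a gap of at least an absolute constant times $\Delta$. This proves (16).

We bound $D$ by the chain rule. An observed reward whose conditional mean depends on $\theta$ contributes at most $\Delta^2$ to the divergence. Unless stated otherwise, $W$ contains all slots, $E$ is the sure event, and the offsets are zero.

1. *Every $\mathcal P$.* We can take $D=T$, which gives $R=\Omega(\sqrt T)$.

2. *$a\le2$.* In some pair, a member $j$ fails to be locally visible with probability $p>0$. Under $\theta=0$, some complete block has at most $8R\tau/T$ expected attacks outside the pair. Let $W$ be that block, and let $E$ be the event that $j$ is not locally visible in it. On $E$, only outside attacks can observe $j$ during $W$, so we can take $D=1+8R\tau/(pT)$. Then (16) gives $R=\Omega(\min\{\tau,(\tau T)^{1/3}\})$. Using item 1 when $\tau\le\sqrt T$, we get $R=\Omega(\alpha_2)$.

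3. *$a\le1$.* In some pair, the two members are never locally visible together. Let $\zeta$ be constant on each block, with independent standard Gaussian values. The sequence $\hat\zeta$ contributes at most $\Delta^2/2$ per block. Given $\hat\zeta$, only one channel in each slot has a mean that depends on $\theta$, and that channel is not locally visible. So we can take $D=\lceil T/\tau\rceil+4R$, and (16) gives $R=\Omega(\alpha_1)$.

4. *$a=0$.* In some pair, a member $j$ is never locally visible. Then $D=1+4R$ gives $R=\Omega(T^{2/3})$.

5. *$b\le2$.* Some channel $j$ is invisible with positive probability. Let $W$ be the first block, and let $E$ be the event that $j$ is invisible in it. Then $D=1$ gives $R=\Omega(\tau)$.

6. *$b\le1$.* In some pair, the two members are never visible together. Use the offsets of item 3. Given $\hat\zeta$, no observation depends on $\theta$. So $D=\lceil T/\tau\rceil$ gives $R=\Omega(\sqrt{\tau T})$.

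7. *$b=0$.* Some channel $j$ is never visible, and $D=1$ gives $R=\Omega(T)$.

Thus $R=\Omega(\max\{\alpha_a,\beta_b\})$. ∎

### B. Lower Bounds in Corollary 2

The proof of (16) did not use the block structure, so it applies to any law on schedules. Item 1 gives $\Omega(\sqrt T)$.

Let $E$ be the event that the most likely schedule is drawn, so that $\Pr(E)\ge1/N$. Since $m<K$, this schedule leaves some channel $j$ unmonitored on a set $W$ of at least $T/K$ slots. With zero offsets and $D=1$, (16) gives $R=\Omega(T/N)$.

For $m=1$, fix any pair. Draw an independent $\xi_s\sim\mathcal N(0,1/N)$ for each schedule $s$, and set

$$\zeta_t=\sum_s\xi_s\,\mathbf 1\{\text{schedule }s\text{ monitors }j\text{ in slot }t\}.$$

Each $\zeta_t$ has variance at most one. Let $W$ contain all slots, and let $E$ be the sure event. Under schedule $s$, the number $\xi_s+\theta\Delta$ and the other $\xi_{s'}$ determine $\hat\zeta$ and the conditional law of every observation. By data processing, the divergence is at most $N\Delta^2/2$. Taking $D=N$ in (16) gives $R=\Omega(T/\sqrt N)$. ∎

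## References

[1] M. Dabaghchian, A. Alipour-Fanid, K. Zeng, Q. Wang and P. Auer. Online learning with randomized feedback graphs for optimal PUE attacks in cognitive radio networks. arXiv:1709.10128.

[2] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.

[3] N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[4] E. Esposito, F. Fusco, D. van der Hoeven and N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. arXiv:2210.04229.

[5] K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. arXiv:2305.15383.

[6] T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. ICML, 2023.

[7] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851.

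[8] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM Journal on Computing, 2017.

[9] A. Cohen, T. Hazan and T. Koren. Online learning with feedback graphs without the graphs. arXiv:1605.07018.

[10] K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. arXiv:2407.00571.

[11] J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. SIAM Journal on Optimization, 2012.

[12] K. Buyukkalayci, O. Hanna and C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530.

[13] J. Y. Chen, G. Valiant and P. Valiant. Worst-case analysis for randomly collected data. arXiv:1911.03605.

[14] S. Bubeck, Y. Li, Y. Peres and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. arXiv:1904.12233.

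[15] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[16] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[17] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.

[18] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. Annals of Applied Probability, 2008.

[19] D. Foster and A. Rakhlin. No internal regret via neighborhood watch. AISTATS, 2012.

[20] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
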